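# The Price of Unknown Delays in Noisy Finite-Rate-of-Innovation Sampling with Random Support: Exact Bayesian Noise Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**—Oracle bounds for sparse estimation assume a known support. We determine what this assumption is worth for a finite-rate-of-innovation (FRI) signal whose delays are not separated. The setting is as follows: (i) a spike train with $\rho$ spikes per sample is observed through a periodic sinc kernel in white Gaussian noise of variance $\sigma^2$, without further compression; (ii) the support is a Bernoulli subset of a grid finer than the sampling grid, or a Poisson process; (iii) the amplitudes are independent and generalized normal with shape larger than $1/2$; and (iv) the period tends to infinity before $\sigma$ tends to zero. On the grid, for every $\rho<1$, the minimum mean-square error with unknown support has the same exponent in $\sigma$ as the oracle Bayesian Cramér-Rao bound (BCRB). For Poisson delays the exponents differ. If $\rho<1$, the oracle bound is $\sigma^{\gamma(\rho)+o(1)}$, where $\gamma(\rho)$ solves $\sum_{j\ge0}(-1)^j/(2j+1-\gamma)=\pi/(4\rho)$. If $\rho<1/2$, the optimal squared matching error for unknown delays and amplitudes is $\sigma^{\min\{1/3,\,\gamma(2\rho)/2\}+o(1)}$. This exponent leaves the value $1/3$ when the sampling rate falls below about $3.452$ times the rate of innovation, and it vanishes at the rate of innovation.

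## I. INTRODUCTION

Streams of short pulses occur in radar, ultrasound and channel estimation. Without noise, they are determined by samples taken at their rate of innovation, which counts one delay and one amplitude per pulse [2]. With noise, estimators are commonly compared with Cramér-Rao bounds [3], and often with oracle bounds, in which the delays are revealed.

Boyer, Couillet, Fleury and Larzabal [1] derived the large-system oracle BCRB for generalized normal amplitudes on a random support and used it as a benchmark for FRI sampling. Their sinc dictionary is orthonormal, so the delays lie on the sampling grid. The bound then decays as $\sigma^2$, and their simulations support the view that the oracle is realistic at low noise. For random measurement matrices, related conclusions appear in [4], [5]. The delays of a physical signal do not lie on the sampling grid, however, and a long random train contains clusters of every size. We therefore ask: *for such a signal, how fast does the optimal error vanish with the noise, and does the oracle predict this rate?*

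The closest earlier results are worst-case. Donoho [6] studied super-resolution on a grid when the local number of spikes is bounded. For a fixed number $q$ of spikes at mutual distances of order $\Delta$, the minimax amplitude error has order $\sigma\Delta^{-(2q-1)}$ [7], [8]. Worst-case conditioning of Fourier submatrices is studied in [9]. The recent work [10] compares the Bayes risk for closely spaced sources with a capped Cramér-Rao bound. For long random sequences of known nodes, a power law for the small eigenvalues was observed numerically in [11], and strong noise amplification is reported in [12]. We know of no earlier determination of the Bayes risk exponent for a train of positive density with unknown, unseparated delays.

This exponent is what we compute, both on and off a grid. The oracle exponents are derived along the way as a reference. Except in the low-density regimes, the answer is set by windows containing of order $\log(1/\sigma)$ spikes, so it is not accessible from results on a fixed number of spikes.

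Several tools are borrowed. The duality between band-limited interpolation and logarithmic potentials comes from Beurling–Malliavin theory [13], and the use of Brownian motion for conjugate functions follows Davis [14]. We use the van Trees inequality along a vector field, as in [15]. That ambiguities in spike trains follow curves is known from Prony systems [16]. Posterior sampling as an estimator is standard [17], and so is the use of generic amplitudes to exclude false supports [5].

Section II gives the model and the results. Section III proves the lower bounds and Section IV the upper bounds. Section V translates the results into sampling rates.

## II. THE FRI FRAMEWORK

### A. Model

The time unit is the sampling period, and the signal period $N$ is an odd integer. We observe the spike train $x=\sum_{\tau\in\mathcal S}\theta_\tau\delta_\tau$ on $\mathbb R/N\mathbb Z$ through

$$y_k=\sum_{\tau\in\mathcal S}\theta_\tau\frac{\sin\pi(k-\tau)}{N\sin(\pi(k-\tau)/N)}+\sigma n_k,\qquad k=1,\dots,N,$$

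where the $n_k$ are independent standard normal variables. In matrix form, $\mathbf y=\boldsymbol\Phi_{\mathcal S}\boldsymbol\theta_{\mathcal S}+\sigma\mathbf n$. This is the periodic form of the model in [1, Sec. V], with the identity as measurement matrix. We make three assumptions.

- $A_1$. In the *grid model*, $1/b\ge2$ is an integer, and each point of $b\mathbb Z/N\mathbb Z$ belongs to $\mathcal S$ independently with probability $p=\rho b<1$. In the *continuous model*, denoted by $b=0$, $\mathcal S$ is a Poisson process of intensity $\rho$.
- $A_2$. The amplitudes are independent of each other and of $\mathcal S$, with density proportional to $\exp(-|\theta/\alpha_0|^\beta)$, where $\beta>1/2$. Their Fisher information $J$ is then finite.
- $A_3$. We let $N\to\infty$ first and $\sigma\to0$ afterwards. We write $R\doteq\sigma^\alpha$ if $\liminf_NR$ and $\limsup_NR$ are both $\sigma^{\alpha+o(1)}$.

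All risks are normalized by $N$. The oracle BCRB of [1] is

$$\mathcal C=\frac1N\,\mathbb E\operatorname{Tr}\big(\sigma^{-2}\boldsymbol\Phi_{\mathcal S}^T\boldsymbol\Phi_{\mathcal S}+J\mathbf I\big)^{-1}.$$

Let $\mathcal M_{\rm or}$ and $\mathcal L_{\rm or}$ be the minimum and the linear minimum mean-square errors for $\boldsymbol\theta_{\mathcal S}$ given $(\mathbf y,\mathcal S)$. The van Trees inequality gives $\mathcal C\le\mathcal M_{\rm or}\le\mathcal L_{\rm or}$.

In the grid model, let $\mathcal M\ge\mathcal M_{\rm or}$ be the minimum mean-square error for the whole sparse vector $\boldsymbol\theta\in\mathbb R^{N/b}$ given $\mathbf y$ alone.

In the continuous model, estimated spikes must be matched with true ones. For two trains $x,x'$, set

$$\operatorname{dist}(x,x')^2=\min\Big\{\sum_{\text{matched}}\big(|\tau-\tau'|^2+|\theta_\tau-\theta'_{\tau'}|^2\big)+\tfrac12\#\{\text{unmatched spikes}\}\Big\},$$

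where the minimum is over partial matchings and $|\tau-\tau'|$ is the distance on the circle. This is the GOSPA distance, which is a metric [18]. We define

$$\mathcal R=\frac1N\inf_{\hat x}\mathbb E\operatorname{dist}(x,\hat x(\mathbf y))^2 .$$

An estimator that knows $\mathcal S$ achieves at most $\mathcal M_{\rm or}$ for this loss.

### B. Main results

Define

$$\Xi_{\rho,b}(s)=\frac2\pi\int_0^\infty\frac{\rho e^{sg}}{1+\rho b(e^{sg}-1)}\,\frac{dg}{\cosh g}.\tag{1}$$

This function increases from $\Xi_{\rho,b}(0)=\rho$. It tends to $1/b$ as $s\to\infty$ if $b>0$, and to infinity as $s\to1$ if $b=0$. For $\rho<1$, let $\gamma(\rho,b)$ be the positive root of $\Xi_{\rho,b}(s)=1$. For $\rho\ge1$, put $\gamma(\rho,b)=0$. We abbreviate $\gamma(\rho)=\gamma(\rho,0)<1$.

*Theorem 2.1 (grid delays):* For $b>0$ and $0<\rho<1$, each of $\mathcal C,\mathcal M_{\rm or},\mathcal L_{\rm or}$ and $\mathcal M$ is $\doteq\sigma^{\min\{2,\gamma(\rho,b)\}}$.

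*Theorem 2.2 (continuous delays):* For $b=0$ and every $\rho>0$,

$$\mathcal R\doteq\sigma^{\alpha(\rho)},\qquad\alpha(\rho)=\min\Big\{\frac13,\ \frac{\gamma(2\rho)}2\Big\}.$$

If $\rho<1$, each of $\mathcal C,\mathcal M_{\rm or}$ and $\mathcal L_{\rm or}$ is $\doteq\sigma^{\gamma(\rho)}$.

Both theorems remain true if the number of spikes is given to the estimator, since the lower bounds reveal it and the upper bounds do not use it.

Throughout, $L=\log(1/\sigma)$ is large and $N$ is large compared with $L$. Positive constants $c,C$ do not depend on $\sigma$ or $N$. Let $E_N$ be the space of trigonometric polynomials with frequencies $k/N$, $|k|<N/2$, with norm $\|f\|^2=\sum_{k=1}^N|f(k)|^2$. Every vector of length $N$ is the sample vector of some $f\in E_N$, and

$$\sum_{k=1}^Nf(k)(\boldsymbol\Phi_{\mathcal S}\boldsymbol\theta_{\mathcal S})_k=\sum_{\tau\in\mathcal S}\theta_\tau f(\tau),\qquad|f(z)|\le\|f\|e^{\pi|\operatorname{Im}z|}.\tag{2}$$

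## III. ASYMPTOTIC BAYESIAN LOWER BOUNDS

### A. Nearly invisible perturbations

For a large integer $a$, let $\zeta=\zeta(z)$ map $\mathbb C\setminus\{t\in\mathbb R:|t|\ge a\}$ onto the unit disc, with $z=2a\zeta/(1+\zeta^2)$. For $0<|t|<a$, put

$$G_a(t)=-\log|\zeta(t)|=\operatorname{arcosh}(a/|t|).$$

Given distinct nodes $t_0,\dots,t_q\in(-a,a)$ and $r\in\{1,2\}$, write $\zeta_j=\zeta(t_j)$ and define

$$F(z)=(1+\zeta^2)^2e^{-\pi\sqrt{a^2-z^2}}\prod_{j=0}^q\Big(\frac{1-\zeta_j\zeta}{\zeta-\zeta_j}\Big)^r,\qquad Z=r\sum_{j=1}^qG_a(t_j)-\pi a .$$

*Lemma 3.1:* For every $f\in E_N$,

$$\Big|\sum_j\operatorname{Res}_{t_j}(fF)\Big|\le3a\|f\|.$$

If $|t_0|\le L^{-2}$, $q\le L^2$ and $|t_j|\ge1$ for $j\ge1$, then the coefficient of $(z-t_0)^{-r}$ in $F$ has modulus at least $ce^Z$.

**Proof** On the slit plane, $\operatorname{Re}\sqrt{a^2-z^2}\ge|\operatorname{Im}z|$ and $|1+\zeta^2|\le2a/|z|$. The finite product has modulus one on the slits, and its modulus tends to one at infinity. By (2) and the residue theorem, the sum is at most

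$$\frac{4\|f\|}{2\pi}\int_a^\infty\frac{4a^2}{t^2}\,dt\le3a\|f\|.$$

For the second claim, $|\zeta_0|\le L^{-2}/a$ and $|\zeta_j|\ge1/(2a)$. At $z=t_0$, the factor with index $j\ge1$ therefore has modulus at least $(1-CL^{-2})e^{rG_a(t_j)}$. The remaining factors contribute at least $ce^{-\pi a}$. ∎

We next estimate how often $Z$ is large. Take $r=1$ in either model, or $r=2$ in the continuous model. Let $\mathcal E$ be the following event in the window $[-a,a)$.

- There is a spike $t_0$ with $|t_0|\le L^{-2}$. All other spikes $t_1,\dots,t_q$ of the window satisfy $1<|t_j|<a-1$.
- $q\le L^2$ and $Z\ge L$.
- The spikes are at mutual distances at least $L^{-4}$, and their amplitudes have moduli in $[L^{-2},L]$.

*Lemma 3.2:* For every $s_1>\gamma(r\rho,b)/r$, there is a choice of $a$, of order $L$, such that $\Pr(\mathcal E)\ge\sigma^{s_1}$ for small $\sigma$.

**Proof** Choose $s\in(\gamma(r\rho,b)/r,s_1)$, with $rs<1$ if $b=0$. Compute $Z$ from the spikes in $1<|t|<a-1$. The set $\{G_1>g\}$ has length $2/\cosh g$. Hence the Poisson or Bernoulli product formula gives

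$$\frac1a\log\mathbb Ee^{sZ}\longrightarrow\Lambda(s)=\pi s\big(\Xi_{r\rho,b}(rs)-1\big)>0 .$$

The function $\Lambda$ is convex and differentiable with $\Lambda(0)=0$, so $\Lambda'(s)>0$. Under the law tilted by $e^{sZ}$, $Z/a$ converges in probability to $\Lambda'(s)$. With $a=\lceil(1+\delta)L/\Lambda'(s)\rceil$, we thus have $L\le Z\le(1+2\delta)L$ with tilted probability tending to one.

Under the tilted law the expected number of spikes is $O(L)$. In the continuous model the spikes form a Poisson process of intensity $\rho e^{rsG_a}\le CL$, so the expected number of pairs closer than $L^{-4}$ is $O(L^{-2})$. The tilt does not affect the amplitudes. The conditions on $q$, on the distances and on the amplitudes therefore also hold with tilted probability tending to one.

Undoing the tilt gives a probability of at least $\sigma^{s(1+2\delta)}$. The conditions on the rest of the window are independent of this event and have probability at least $cL^{-2}$. It remains to take $\delta$ small. ∎

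### B. The oracle bound

*Proposition 3.3:* In both models, $\liminf_N\mathcal C\ge\sigma^{\min\{2,\gamma(\rho,b)\}+o(1)}$.

**Proof** For orthonormal vectors $\mathbf v_i$, Jensen's inequality gives

$$\operatorname{Tr}\big(\sigma^{-2}\boldsymbol\Phi_{\mathcal S}^T\boldsymbol\Phi_{\mathcal S}+J\mathbf I\big)^{-1}\ge\sum_i\big(\sigma^{-2}\|\boldsymbol\Phi_{\mathcal S}\mathbf v_i\|^2+J\big)^{-1}.$$

The coordinate vectors yield $\mathcal C\ge c\sigma^2$.

Now take $\lfloor N/2a\rfloor$ disjoint integer translates of the window. In each window where $\mathcal E$ occurs with $r=1$, let $\mathbf v_i$ be the normalized vector of residues of $F$. These vectors have disjoint supports. By (2) and Lemma 3.1, $\|\boldsymbol\Phi_{\mathcal S}\mathbf v_i\|\le CL\sigma$. Lemma 3.2 then gives $\mathcal C\ge cL^{-3}\sigma^{s_1}$ for every $s_1>\gamma(\rho,b)$. ∎

### C. Unknown continuous delays

When the delays are unknown, a small Fisher information at one parameter value is not enough, because the model is curved. We need a whole field of nearly invisible directions.

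*Lemma 3.4:* Let $\xi$ be uniform on a box, and let $\mathbf y=m(\xi)+\sigma\mathbf n$ with $m$ smooth. Let $v$ be a $C^1$ vector field that vanishes on the boundary of the box. Then every estimator of the coordinate $\xi_k$ satisfies

$$\mathbb E(\hat\xi_k-\xi_k)^2\ge\frac{(\mathbb Ev_k)^2}{\mathbb E(\operatorname{div}v)^2+\sigma^{-2}\,\mathbb E\|(Dm)v\|^2}.\tag{3}$$

**Proof** We may assume that the estimator is bounded. Integration by parts in $\xi$ gives

$$\mathbb E\big[(\hat\xi_k-\xi_k)\big(\operatorname{div}v+\sigma^{-1}\langle(Dm)v,\mathbf n\rangle\big)\big]=\mathbb Ev_k.$$

The Cauchy–Schwarz inequality yields (3). ∎

*Proposition 3.5:* In the continuous model, $\liminf_N\mathcal R\ge\sigma^{\alpha(\rho)+o(1)}$.

**Proof** Partition the delay–amplitude plane into rectangles, and reveal the number of spikes in each. Given these numbers, the spikes are independent, and each follows the prior restricted to its rectangle. Let $x'$ be a conditionally independent copy of $x$ given these numbers and $\mathbf y$. By the triangle inequality,

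$$N\mathcal R\ge\tfrac14\,\mathbb E\operatorname{dist}(x,x')^2.\tag{4}$$

Consider a spike that is alone in its rectangle. The mean squared difference between one of its coordinates and that of its copy is twice the conditional minimum mean-square error. This error can only decrease if other spikes are revealed exactly.

In both cases below we use a real function $F$ with expansions

$$F(z)=\frac{\mu_j}{(z-t_j)^2}+\frac{\lambda_j}{z-t_j}+O(1)$$

at the delays $t_j$ under consideration. Let $v^0$ be the vector field that moves $\theta_j$ with velocity $\lambda_j$ and $t_j$ with velocity $\mu_j/\theta_j$. Let $m$ be the noiseless sample vector. By (2),

$$\langle(Dm)v^0,f\rangle=\sum_j\big(\lambda_jf(t_j)+\mu_jf'(t_j)\big)=\sum_j\operatorname{Res}_{t_j}(fF).\tag{5}$$

We apply (3) to $v=\chi_0v^0$, where $0\le\chi_0\le1$ is a product cutoff that vanishes on the boundary of the box. In dimension $d$, we can arrange that $\mathbb E\chi_0\ge1/2$ and that each $|\partial_k\chi_0|$ is at most $Cd$ divided by the corresponding side length.

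*Close pairs.* Use rectangles of width $\Delta=1/\lceil\sigma^{-1/3}\rceil$ and height one. Consider the event that one spike lies in $[i\Delta,(i+1)\Delta)\times[1,2)$, one lies in $[(i+2)\Delta,(i+3)\Delta)\times[3,4)$, and no other spike lies within time distance $2$ of the first rectangle. The expected number of indices $i$ for which this happens is at least $cN\Delta$.

Take $F=(z-t_1)^{-2}(z-t_2)^{-2}$. Then $\mu_j=(t_2-t_1)^{-2}$ and $\lambda_1=-\lambda_2=2(t_2-t_1)^{-3}$. The right side of (5) is a third divided difference of $f$, so Bernstein's inequality gives $\|(Dm)v\|\le C$. Moreover, $|\operatorname{div}v|\le C\Delta^{-3}$.

The conditional prior dominates a constant multiple of the uniform law. By (3), the error for $\theta_1$ is at least

$$\frac{c\Delta^{-6}}{\Delta^{-6}+\sigma^{-2}}\ge c.$$

In any matching of $x$ with $x'$, the first spike costs at least $|\theta_1-\theta_1'|^2/2$. Hence (4) gives $\mathcal R\ge c\sigma^{1/3}$.

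*Dense windows.* Use the disjoint windows of Proposition 3.3, now with $r=2$, and squares of side $1/\lceil L^{C_0}\rceil$, where $C_0$ is a large constant. Call a window successful if its revealed squares are compatible with some configuration in $\mathcal E$. This has probability at least $\sigma^{s_1}$, for any fixed $s_1>\gamma(2\rho)/2$.

In a successful window, take $F$ from Lemma 3.1, and let $\mu^*=\max_j|\mu_j|$ at the compatible configuration. Then $\mu^*\ge c/\sigma$.

Throughout the box, the nodes are at least $L^{-4}/2$ apart and at least $1/2$ away from $\pm a$. The function $(z-t_j)^2F(z)$ is an explicit product of $O(L^2)$ factors. At $z=t_j$, its logarithmic derivatives with respect to $z$ and to the nodes are at most $L^{C_1}$, where $C_1$ does not depend on $C_0$. For large $C_0$, the following therefore hold throughout the box:

- each $\mu_j$ keeps its sign and varies by a factor of at most two;
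- $|\lambda_j|+|\nabla\mu_j|\le L^C\mu^*$;
- $L^{-2}/2\le|\theta_j|\le2L$, and the conditional prior is at least half of the uniform law.

Thus $|\operatorname{div}v|\le L^C\mu^*$. By (5) and Lemma 3.1, $\|(Dm)v\|\le3a$. For the delay whose coefficient attains $\mu^*$, the bound (3) is at least

$$\frac{c(\mu^*/L)^2}{L^{2C}(\mu^*)^2+9a^2\sigma^{-2}}\ge L^{-C'}.$$

The squares are much smaller than the distances between spikes. In any matching, each spike of a successful window therefore costs at least its squared distance to its own copy. By (4), $\mathcal R\ge L^{-C}\sigma^{s_1}$. ∎

## IV. STATISTICAL ANALYSIS OF THE POSTERIOR SAMPLING ESTIMATOR

### A. Band-limited interpolation

To isolate one spike, we need a band-limited function that equals one there, vanishes at the neighboring spikes and is not too large.

Call $\varphi:[0,\infty)\to[0,\infty)$ *admissible* if it is convex and $C^1$, with $\varphi(0)=0$ and $\varphi'(g)\le Ce^{\lambda g}$ for some $\lambda<1$. Extend $\varphi$ to an odd function, and put

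$$H(m)=\frac1\pi\int_{\mathbb R}\frac{\varphi(m+g)}{\cosh g}\,dg,\qquad I(\varphi)=H'(0)=\frac2\pi\int_0^\infty\frac{\varphi'(g)}{\cosh g}\,dg.$$

For $\eta\ge0$, let $k_\eta(\vartheta)=\log|1-e^{-\eta+i\vartheta}|$. These kernels have mean zero on the circle, and $k_0\le k_\eta+\eta/2$.

*Lemma 4.1:* Let $\eta>0$, let $\nu$ be a probability measure on the circle, and let $\bar w$ be a constant such that $w=k_\eta*\nu-k_0+\bar w\ge0$. Then the mean of $\varphi(w)$ over the circle is at most $H(\bar w)$.

**Proof** Write $k_\eta*\nu=k_0*\tilde\nu$, where $\tilde\nu$ is a Poisson smoothing of $\nu$. The function

$$\mathcal F(z)=\bar w+\int\log\frac{1-ze^{-i\psi}}{1-z}\,d\tilde\nu(\psi)$$

is analytic in the unit disc. Its real part is the Poisson integral of $w$, so it is positive. For $0<\psi<2\pi$, the imaginary part of the integrand lies in $(-\psi/2,\pi-\psi/2)$. After a vertical translation, $\mathcal F$ therefore maps the disc into the half-strip $\{\operatorname{Re}>0,\ |\operatorname{Im}|<\pi/2\}$.

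Start a planar Brownian motion $(X_t,Y_t)$ at a point of the half-strip, and let $\tilde H$ be the expectation of $\varphi(X)$ at the exit time. Let $T_0$ be the time at which $X$ hits zero. Let $T$ be the time at which $|Y|$ reaches $\pi/2$; it is independent of $X$.

By convexity, $\mathbb E\varphi(X_{t\wedge T_0})$ is nondecreasing in $t$. By reflection, it equals $\mathbb E\varphi(X_t)$ for the odd extension. The time $T$ is stochastically largest when $Y_0=0$, and in that case $X_T-X_0$ has density $1/(\pi\cosh g)$. Consequently,

$$\varphi(\operatorname{Re}z)\le\tilde H(z)\le H(\operatorname{Re}z).$$

Since $\tilde H$ is finite, it is harmonic. The mean value property for $\tilde H\circ\mathcal F$ and Fatou's lemma prove the claim. ∎

*Lemma 4.2:* Let $\varphi$ be admissible, and let $B>I(\varphi)$, $A\ge1$ and $\delta>0$. There is a finite family of pairs $(w,\kappa)$, independent of $L$, with the following properties.

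1. Each $w$ is nonnegative and vanishes outside $[-A-1,A+1]$. The function $w(t)-\log^+(1/|t|)$ is Lipschitz, and $\int\varphi(w)\,dt\le\kappa$.
2. For a finite set $X\subset[-AL,AL]\setminus\{0\}$, put
$$V(X)=\max_{(w,\kappa)}\Big(\sum_{t\in X}w(t/L)-\kappa L\Big)^+.$$
If $L$ is large and $V(X)\le2L$, there is a trigonometric sum $f$ with frequencies in $[-B/2,B/2]$ such that $f(0)=1$, $f=0$ on $X$, and
$$\|f\|_\infty\le e^{V(X)+\delta L},\qquad\Big|\frac{f'(t)}{f(t)}\Big|\le C+\sum_{t'\in X}\frac2{|t-t'|}\quad(|t|\le1).\tag{6}$$

**Proof** Let $\Upsilon$ be the trapezoid equal to one on $[-A,A]$ and to zero outside $[-A-1,A+1]$. The first member of the family is $w_0=\log^+(1/|t|)+\Upsilon$, with $\kappa_0=\int\varphi(w_0)$. For $X=\{t_1,\dots,t_q\}$, the hypothesis $V(X)\le2L$ then gives

$$\sum_j\big(1+\log^+(L/|t_j|)\big)\le C_1L,\qquad C_1=\kappa_0+2.\tag{7}$$

Choose $m_0>0$ such that $H(m)\le Bm$ on $[0,m_0]$. We next choose a large constant $D$, and then small constants $\eta,\epsilon$. Put $d=\lfloor BDL\rfloor>q$ and $\vartheta_j=2\pi t_j/(DL)$.

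*Construction.* We look for $f(t)=e^{-\pi idt/(DL)}P(e^{2\pi it/(DL)})$, where

$$P(z)=\prod_{j=1}^q\frac{z-e^{i\vartheta_j}}{1-e^{i\vartheta_j}}\ \prod_{l=1}^{d-q}\frac{1-ze^{-\eta-i\psi_l}}{1-e^{-\eta-i\psi_l}}.$$

For any $\psi_l$, this function has the required frequencies and values. Differentiating the product gives the second bound in (6). Moreover,

$$\log|P(e^{i\vartheta})|\le\frac1{d-q}\sum_l\mathcal K(\vartheta,\psi_l),$$

where

$$\mathcal K(\vartheta,\psi)=\sum_j\big[k_\eta(\vartheta-\vartheta_j)+\tfrac\eta2-k_0(\vartheta_j)\big]+(d-q)\big[k_\eta(\vartheta-\psi)-k_\eta(\psi)\big].$$

The kernel $\mathcal K$ is continuous. By the minimax theorem, there are probability measures $\nu_1,\nu_2$ such that

$$\max_\vartheta\int\mathcal K\,d\nu_1(\psi)=\min_\psi\int\mathcal K\,d\nu_2(\vartheta).$$

Put $m=-\min(k_\eta*\nu_2-k_\eta)$, which is nonnegative because the function has mean zero. Let $\bar w=m+\eta/2$ and $w=k_\eta*\nu_2-k_0+\bar w$. Then $w\ge0$, and the minimax value is $\sum_jw(\vartheta_j)-dm$.

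Place the $\psi_l$ at equally spaced quantiles of $\nu_1$. The resulting quadrature error is at most twice the total variation of $k_\eta$. Hence

$$\log\|f\|_\infty\le\sum_jw(\vartheta_j)-d\bar w+d\eta/2+C_\eta.\tag{8}$$

*Reduction to a finite family.* Since $k_\eta\le\log2$, we have $w(\vartheta_j)\le\bar w+\log D+\log^+(L/|t_j|)$. By (7),

$$\sum_jw(\vartheta_j)\le C_1L(\bar w+\log D+1).$$

For large $D$, it follows that $\sum_jw(\vartheta_j)-d\bar w<0$ whenever $\bar w>m_0$.

Consider the functions $w$ of Lemma 4.1 with $\bar w\le m_0$. After adding $k_0$, they form a bounded and equicontinuous class. Choose a finite $\epsilon$-net of this class for the uniform norm. For each $w$ in the net, add the pair

$$\big(\Upsilon(t)\,w(2\pi t/D),\ BD\bar w\big)$$

to the family. Property 1 holds by Lemma 4.1 and the choice of $m_0$.

In both cases, $\bar w>m_0$ and $\bar w\le m_0$, the bound (8) becomes

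$$\log\|f\|_\infty\le V(X)+d(2\epsilon+\eta/2)+C.$$

It suffices to take $BD(2\epsilon+\eta/2)<\delta/2$. ∎

### B. Comparing the signal with a posterior sample

Let $x'$ be a sample from the posterior of $x$ given $\mathbf y$, or given $(\mathbf y,\mathcal S)$ in the oracle case. Then $(x',\mathbf y)$ has the same law as $(x,\mathbf y)$. Hence

$$\mathbf y=\boldsymbol\Phi_{\mathcal S'}\boldsymbol\theta'_{\mathcal S'}+\sigma\mathbf n',$$

where $(x',\mathbf n')$ has the same law as $(x,\mathbf n)$. The expected loss of $x'$ is an upper bound on the optimal risk. We use no other property of the posterior.

Extend all objects periodically to the real line. With $\omega(t)=(1+|t|/L)^{-2}$, put

$$W(t_0)=\sum_{k\in\mathbb Z}\omega(k-t_0)|n_k|+\sum_{\tau\in\mathcal S}\omega(\tau-t_0)|\theta_\tau|,$$

and define $W'$ in the same way from $(x',\mathbf n')$.

Given an admissible $\varphi$ with $I(\varphi)<1$, fix $B\in(I(\varphi),1)$, $A=2e/(\pi(1-B))$ and a small $\delta>0$. Let $V$ be as in Lemma 4.2, and put $I_L=[-5AL,5AL]$.

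Every $L^q$ norm of $\sup_{I_L}W$ is $O(L)$, by Minkowski's inequality. Hence the event

$$\sup_{I_L}W\le\sigma^{-\delta},\qquad\sup_{I_L}W'\le\sigma^{-\delta}\tag{9}$$

fails with probability at most $\sigma^3$.

*Lemma 4.3:* Let $t_0\in I_L$, and let $X\subset[t_0-AL,t_0+AL]\setminus\{t_0\}$ be finite, with $V=V(X-t_0)\le2L$. There is a function $h$, supported in this interval and depending only on $t_0$ and $X$, with the following properties. It satisfies $h(t_0)=1$ and $h=0$ on $X$, and it obeys the logarithmic derivative bound of (6) on $[t_0-1,t_0+1]$. On the event (9), for every $t_1$ with $|t_1-t_0|\le1$,

$$\Big|\int h\,d(x-x')\Big|+\Big|\int(t-t_1)h(t)\,d(x-x')\Big|\le\sigma^{1-3\delta}e^V.\tag{10}$$

**Proof** Let $\ell=\lceil L\rceil$ and

$$\chi(t)=\Big(\frac{\sin(\pi(1-B)t/\ell)}{\pi(1-B)t/\ell}\Big)^\ell.$$

Its spectrum lies in $[-(1-B)/2,(1-B)/2]$. Also $|\chi|\le1$, and $|\chi(t)|\le\sigma(AL/|t|)^3$ for $|t|\ge AL$.

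Take $f$ from Lemma 4.2 for the set $X-t_0$. Put $\tilde h(t)=(f\chi)(t-t_0)$, and let $h$ be the restriction of $\tilde h$ to $|t-t_0|\le AL$.

Both $\tilde h$ and $(t-t_1)\tilde h$ are bounded by $CL\|f\|_\infty\,\omega(t-t_0)$. Outside the support of $h$, they are bounded by $\sigma$ times this quantity. Their periodizations belong to $E_N$. By (2),

$$\int\tilde h\,d(x-x')=\sigma\sum_{k\in\mathbb Z}\tilde h(k)(n_k'-n_k),$$

and the same identity holds for $(t-t_1)\tilde h$. The left side of (10) is therefore at most $C\sigma L\|f\|_\infty\big(W(t_0)+W'(t_0)\big)$. Now use (6) and (9). ∎

We shall apply (10) at the finitely many *levels* $u\in\{\delta,2\delta,\dots\}$ with $u\le1-5\delta$. Write

$$\varepsilon_u=\sigma^{1-u-4\delta}\le\sigma^\delta.$$

*Remark 4.4:* Suppose that, at every level $u$, all errors in the time interval $[0,1)$ are at most $L^C\varepsilon_u$ outside an event of probability $\sigma^{su-\delta}+C\sigma^3$. Then the expected loss in this interval is at most

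$$\sigma^{\min\{2,s\}-O(\delta)}.$$

Indeed, the first level contributes $\sigma^{2-O(\delta)}$, and passing from level $u$ to the next contributes $\sigma^{2(1-u)+\min\{su,3\}-O(\delta)}$. The number of spikes in $[0,1)$ and the loss there have bounded moments of all orders. Hölder's inequality accounts for this number of spikes and for the event on which the last level fails. By invariance under integer shifts, the same bound holds for the normalized total loss.

### C. Known delays and unknown grid delays

*Proposition 4.5:* Let $\rho<1$. In the continuous model, $\limsup_N\mathcal M_{\rm or}\le\sigma^{\gamma(\rho)-o(1)}$. In the grid model, $\limsup_N\mathcal M\le\sigma^{\min\{2,\gamma(\rho,b)\}-o(1)}$.

**Proof** Fix $0<s<\gamma(\rho,b)$, and take

$$\varphi(g)=\frac{\log(1-p+pe^{sg})}{sb}\quad(b>0),\qquad\varphi(g)=\frac{\rho(e^{sg}-1)}s\quad(b=0).$$

Then $I(\varphi)=\Xi_{\rho,b}(s)<1$. Let $V_{\mathcal S}(t_0)$ be the value of $V$ for the other points of $\mathcal S$ within distance $AL$ of $t_0$, recentered at $t_0$. For each pair of the family,

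$$\log\mathbb E\exp\Big(s\sum_{t\in\mathcal S\setminus\{0\}}w(t/L)\Big)=sL\int\varphi(w)+o(L)\le s\kappa L+o(L).$$

Chernoff's bound gives

$$\Pr\big(V_{\mathcal S}(t_0)>uL\big)\le\sigma^{su-o(1)}.\tag{11}$$

This holds at a fixed grid point. By Mecke's formula, it also holds at a typical Poisson point.

*Continuous oracle.* Here $\mathcal S'=\mathcal S$. Apply Lemma 4.3 at $\tau\in\mathcal S\cap[0,1)$, with $X$ the set of the other spikes within distance $AL$. If (9) holds and $V_{\mathcal S}(\tau)\le uL$, then $|\theta_\tau-\theta'_\tau|\le\varepsilon_u$. The claim follows from (11) and Remark 4.4.

*Grid without oracle.* We treat the coordinate at $0$; the other coordinates are handled identically. Let $\mathcal G$ be the event that (9) holds and $V_{\mathcal S'}(t_0)\le uL$ at every grid point of $[-AL,AL]$. By (11), $\mathcal G$ fails with probability at most $\sigma^{su-\delta}+\sigma^3$. We claim that, for a sufficiently large constant $m$,

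$$\Pr\big(\mathcal G,\ |(\mathcal S\setminus\mathcal S')\cap[-AL,AL]|\ge m\big)\le\sigma^3.\tag{12}$$

Fix a set $T$ of grid points in $I_L$ such that $V_T\le uL$ at every grid point of $[-AL,AL]$. Fix also a set $E$ of $m$ grid points in $[-AL,AL]\setminus T$. Adding $m$ grid points increases $V$ by $O(m\log L)$. For each $e\in E$, Lemma 4.3 therefore provides a deterministic function $h_e$ that equals one at $e$ and vanishes on $(T\cup E)\setminus\{e\}$.

Suppose that $\mathcal G$ occurs, $\mathcal S'\cap I_L=T$ and $E\subset\mathcal S$. Then $\int h_e\,dx'=0$, and (10) gives

$$\Big|\theta_e+\sum_{\tau\in\mathcal S\setminus E}\theta_\tau h_e(\tau)\Big|\le\sigma^\delta\qquad\text{for all }e\in E.$$

These inequalities involve only $x$. Condition on $\mathcal S$ and on the amplitudes outside $E$. The $\theta_e$ are independent with bounded density, so the inequalities hold with probability at most $(C\sigma^\delta)^m$.

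There are at most $e^{C_2L}(CL)^m$ pairs $(T,E)$, where $C_2$ does not depend on $m$. A union bound proves (12) as soon as $\delta m>C_2+3$.

On $\mathcal G$ and outside the event in (12), the set $(\mathcal S\cup\mathcal S')\cap[-AL,AL]$ consists of points of $\mathcal S'$ and fewer than $m$ further points. Apply Lemma 4.3 at $0$ to this set with $0$ removed. We obtain $|\theta_0-\theta_0'|\le\varepsilon_u$, and Remark 4.4 concludes the proof. ∎

### D. Unknown continuous delays

Off the grid, the possible supports cannot be counted. We interpolate on $\mathcal S\cup\mathcal S'$ instead. By convexity, the cost of doing so is at most the average of the costs for $\mathcal S$ doubled and $\mathcal S'$ doubled, whatever the dependence between the two sets.

*Proposition 4.6:* In the continuous model, $\limsup_N\mathcal R\le\sigma^{\alpha(\rho)-o(1)}$.

**Proof** For $\rho\ge1/2$, the empty estimate suffices. Otherwise, fix $0<s<\alpha(\rho)$ and take $\varphi(g)=\rho(e^{2sg}-1)/s$. Then $I(\varphi)=\Xi_{2\rho,0}(2s)<1$.

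For each pair of the family, put

$$\hat w(t)=w(t/L)-\log^+(1/|t|).$$

For large $L$, this function is nonnegative, $O(1)$-Lipschitz and bounded by $O(\log L)$. Define

$$U(t_0)=\max_{(w,\kappa)}\Big(2\sum_{t\in\mathcal S}\hat w(t-t_0)-\kappa L\Big)^+,\qquad\Pi(t_0)=\prod_{t\in\mathcal S\setminus\{t_0\}}\max\Big\{1,\frac2{|t-t_0|}\Big\}.$$

A *site* of $x$ is a spike or a point of the auxiliary lattice $\lceil L^2\rceil^{-1}\mathbb Z$. At a site $t_0$, put

$$Q(t_0)=U(t_0)+3\log\Pi(t_0)+3\log^+(1/|\theta_{t_0}|),$$

omitting the last term at lattice points. Define $U',\Pi',Q'$ in the same way from $x'$.

*Step 1: good events.* Since $3s<1$, we have $\mathbb E|\theta|^{-3s}<\infty$ and

$$\rho\int\Big(e^{2s\hat w(t)+3s\log^+(2/|t|)}-1\Big)dt\le sL\int\varphi(w)+O(L^{2s})\le s\kappa L+o(L).$$

Hence $\mathbb Ee^{sQ}\le e^{o(L)}$, both at a lattice point and at a typical spike.

Call a spike *exceptional* if another spike of the same train lies within distance $2\sigma^\delta$. Let $\mathcal G_u$ be the event that (9) holds and that both trains satisfy the following conditions in $I_L$:

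- $Q\le uL$ (respectively $Q'\le uL$) at every site;
- there are at most $L^2$ spikes;
- at most $m$ spikes are exceptional.

If more than $m$ spikes are exceptional, there are at least $m/3$ disjoint close pairs. The expected number of $k$-tuples of disjoint close pairs is at most $(CL\sigma^\delta)^k$. For a large constant $m$, Mecke's formula and Markov's inequality therefore give

$$\Pr(\mathcal G_u^c)\le\sigma^{su-\delta}+C\sigma^3.$$

We work on $\mathcal G_u$ from now on.

*Step 2: every spike has a nearby partner.* Let $\tau\in\mathcal S$ with $|\tau|\le2AL+2$, and write $\theta=\theta_\tau$. Let $\tau'$ be the site of $x'$ nearest to $\tau$, so that $|\tau-\tau'|\le L^{-2}$. Let $X$ consist of the points of $(\mathcal S\setminus\{\tau\})\cup(\mathcal S'\setminus\{\tau'\})$ within distance $AL$ of $\tau$.

Abbreviate $U=U(\tau)$, $\Pi=\Pi(\tau)$, $U'=U'(\tau')$ and $\Pi'=\Pi'(\tau')$. Every $t\in\mathcal S'\setminus\{\tau'\}$ satisfies $|t-\tau|\ge|t-\tau'|/2$. Using also the Lipschitz bound for $\hat w$, we obtain

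$$V:=V(X-\tau)\le\tfrac12(U+U')+\log\Pi+\log\Pi'+O(1).\tag{13}$$

In particular,

$$V+\log^+(1/|\theta|)\le\tfrac12\big(Q(\tau)+Q'(\tau')\big)+O(1)\le uL+O(1).$$

Apply Lemma 4.3 with $t_0=\tau$ and $t_1=\tau'$. Put $\theta'=\theta'_{\tau'}$, with $\theta'=0$ if $\tau'$ is not a spike. Then

$$|\theta-\theta'h(\tau')|\le\epsilon_0,\qquad|\theta|\,|\tau-\tau'|\le\epsilon_0,\qquad\epsilon_0:=\sigma^{1-3\delta}e^V\le\varepsilon_u\min\{1,|\theta|\}.\tag{14}$$

The first inequality excludes $\theta'=0$. Thus $\tau'$ is a spike, and $|\tau-\tau'|\le\sigma^\delta$. The same conclusion holds with the two trains exchanged.

*Step 3: the two neighborhoods have the same cost.* Now let $\tau\in[0,1)$. By Step 2, distinct nonexceptional spikes within distance $2AL$ of $\tau$ have distinct partners, each within distance $\sigma^\delta$. Therefore

$$\sum_{t\in\mathcal S}\hat w(t-\tau)\le\sum_{t\in\mathcal S'}\hat w(t-\tau')+O(L^2\sigma^\delta)+O(m\log L).$$

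The reverse inequality holds by symmetry, so $|U-U'|=O(\log L)$.

Put $\Pi^*=\max\{\Pi,\Pi'\}$. If $\Pi^*=\Pi'$, then (13) gives

$$V+\log\Pi^*+\log^+(1/|\theta|)\le\tfrac13Q(\tau)+\tfrac23Q'(\tau')+O(\log L).$$

If $\Pi^*=\Pi$, the same bound holds with the weights exchanged. In both cases the right side is at most $uL+O(\log L)$. Hence

$$\epsilon_0\Pi^*\le\varepsilon_u\min\{1,|\theta|\},\qquad|\tau-\tau'|\le\varepsilon_u/\Pi^*.\tag{15}$$

*Step 4: amplitudes.* Every point of $X$ is at distance at least $1/\Pi^*$ from $\tau$. By (6) and (15), $|h'/h|\le CL^2\Pi^*$ between $\tau$ and $\tau'$. Consequently,

$$|1/h(\tau')-1|\le CL^2\Pi^*|\tau-\tau'|=o(1).$$

Together with (14) and (15), this yields

$$|\theta-\theta'|\le2\epsilon_0+CL^2\Pi^*|\theta|\,|\tau-\tau'|\le CL^2\varepsilon_u.$$

*Step 5: the matching.* Match $\tau$ with $\tau'$ whenever the unit interval containing $\tau$ satisfies the corresponding translate of $\mathcal G_u$ at some level $u$. The partner does not depend on the level.

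This rule is injective. If $\tau_1\ne\tau_2$ had the same partner, they would be at distance less than $2$, so that $\Pi(\tau_i)\ge2/|\tau_1-\tau_2|$. Then (15) would give $|\tau_1-\tau_2|\le\sigma^\delta|\tau_1-\tau_2|$, which is impossible.

The two trains have the same expected number of spikes, and hence the same expected number of unmatched spikes. We may therefore charge a unit loss to each unmatched spike of $x$. Remark 4.4 gives $\mathcal R\le\sigma^{s-O(\delta)}$. Let $\delta\to0$ and $s\to\alpha(\rho)$. ∎

**Proof of Theorems 2.1 and 2.2** Propositions 3.3 and 3.5 give the lower bounds, and Propositions 4.5 and 4.6 give the upper bounds. For $\mathcal L_{\rm or}$, note that it equals $\mathcal M_{\rm or}$ for Gaussian amplitudes of the same variance, which is the case $\beta=2$ of $A_2$. ∎

## V. APPLICATION TO THE CHOICE OF THE SAMPLING RATE

### A. Continuous delays

Expanding $1/\cosh g$ in (1) shows that, for $\rho<1$, the exponent $\gamma=\gamma(\rho)$ solves

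$$\sum_{j\ge0}\frac{(-1)^j}{2j+1-\gamma}=\frac\pi{4\rho}.$$

The two mechanisms of Proposition 3.5 exchange roles when $\gamma(2\rho)=2/3$. Since

$$\sum_{j\ge0}\frac{(-1)^j}{6j+1}=\int_0^1\frac{dt}{1+t^6}=\frac{\pi+\sqrt3\log(2+\sqrt3)}6,$$

the critical ratio of the sampling rate to the rate of innovation $2\rho$ is

$$\frac1{2\rho_*}=2+\frac{2\sqrt3}\pi\log(2+\sqrt3)\approx3.452 .$$

Above this ratio, colliding pairs determine the exponent, and faster sampling does not improve it. Below it, long dense windows determine the exponent, which decreases to zero at the rate of innovation.

**TABLE I. Noise exponents for Poisson delays**

| $\rho$ | $\to0$ | $0.145$ | $0.226$ | $0.313$ | $0.5$ | $\to1$ |
|---|---|---|---|---|---|---|
| Known delays, $\gamma(\rho)$ | $1$ | $0.83$ | $0.73$ | $0.64$ | $0.45$ | $0$ |
| Unknown delays, $\alpha(\rho)$ | $1/3$ | $1/3$ | $1/4$ | $1/6$ | $0$ | $0$ |

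For every $\rho<1$ we have $\gamma(\rho)>2\alpha(\rho)$. The oracle bound thus overstates the achievable exponent by more than a factor of two.

### B. Grid delays

By Theorem 2.1, the quadratic law $\sigma^{2+o(1)}$ holds exactly when $\Xi_{\rho,b}(2)\le1$. The substitution $t=e^g$ and partial fractions turn this condition into

$$b\ \ge\ \frac{\frac4\pi\sqrt{p(1-p)}\,\arccos\sqrt p-p}{1-2p},\qquad p=\rho b .$$

On a grid twice as fine as the sampling grid, the threshold is $\rho\approx0.234$. Beyond the threshold, the exponent is smaller than two, but it remains the same with and without the oracle for every $\rho<1$. This includes $\rho>1/2$, where the samples do not determine all signals with that number of spikes.

## VI. CONCLUSION

We have determined the noise exponents of the optimal Bayesian risk for sinc-sampled spike trains with Bernoulli or Poisson supports and generalized normal amplitudes. On a fixed fine grid and for $\rho<1$, the oracle BCRB predicts the exponent without an oracle exactly, although this exponent can be smaller than two. For continuous delays, the oracle exponent $\gamma(\rho)$ is replaced by $\min\{1/3,\gamma(2\rho)/2\}$. The results concern exponents only. Multiplicative constants, an additional random compression of the samples, and computationally efficient estimators attaining these rates are not treated here.
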